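\documentclass[10pt]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{On Global Convergence of Best Responses in Fully Actuated\\ Linear Quadratic Games with a Symmetric State Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider feedback Nash equilibria (FNE) of infinite-horizon discounted linear-quadratic games of any state dimension. Each player acts on every state coordinate, pays the squared norm of its own input, and has an arbitrary positive definite state weight. For two players in discrete time and a symmetric nonsingular state matrix, we prove that alternating best responses converge to a FNE from every initial gain. The data need not commute, the plant may be unstable, and there may be many equilibria. The proof rests on an exact descent identity. An arbitrarily small loss of symmetry can produce perpetual rotation from an open set of initial gains. For identical players, there is exactly one symmetric FNE, and it has the lowest Community Cost among all FNE for isotropic initial states. If the state matrix is also definite, this FNE is attractive precisely when it is the only one; otherwise, almost every run ends at a strictly worse equilibrium. In continuous time, again with a symmetric state matrix, we construct a potential for any number of players. It gives convergence of cyclic best responses from all initial gains, and of the natural policy gradient flow from all stabilizing, symmetric positive definite gains.
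\end{abstract}

\section{Introduction}
Linear--Quadratic (LQ) games~\cite{basar,engwerda} are the basic model of self-interested players who steer a common dynamical system. Their feedback Nash equilibria (FNE) solve coupled Riccati equations. The simplest way to seek one is to let the players take turns, each solving its own regulator problem against the current gains of the others. For a scalar state, the equilibria are well understood~\cite{nortmann23,salizzoni,cbzN}. In particular, Cavalagli, Bemporad and Zanon~\cite{cbz} analyzed best responses locally in the two-player discounted game. They proved, for identical players, that attractiveness of the symmetric FNE is tied to uniqueness. They also observed numerically that the iterations converge, and that the FNE which the iterations avoid can have the lowest Community Cost. They left the multidimensional case open, since their method needs the value function in closed form.

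With a vector state, even existence is a difficulty: classical results impose norm bounds on the data~\cite{pmc}, and the scalar theory does not carry over directly (see~\cite{shk}). The convergence conditions for Riccati and Lyapunov iterations in~\cite{nortmann24} are local. The learning guarantee of~\cite{chu} assumes that best responses contract globally to an equilibrium, which forces uniqueness. Policy gradient methods can cycle~\cite{mazumdar}, and the recent convergence analysis of general-sum games in~\cite{thommes} is local. Global results are available for zero-sum games~\cite{zyb}, for finite-horizon games with enough noise~\cite{hambly}, and for distributed policies with a potential structure~\cite{plank}. With full-state feedback, however, an exact potential essentially requires identical interests, already in scalar two-player finite-horizon games~\cite{hosseinirad}.

This paper gives a global theory for the vector form of the game in~\cite{cbz}, namely $x_{t+1}=Ax_t+u_{1,t}+u_{2,t}$, when $A$ is symmetric and nonsingular. Sampled diffusion and consensus processes on undirected networks have such matrices. The two state weights are arbitrary positive definite matrices, so the game does not in general split into scalar games. In Section~\ref{sec:BR}, we prove that alternating best responses converge to a FNE from every initial gain. To our knowledge, this is the first global convergence theorem for a class of multidimensional general-sum infinite-horizon LQ games that allows noncommuting data, strong coupling and multiple equilibria. We also show that the conclusion fails for some matrices arbitrarily close to symmetric ones. In Section~\ref{sec:CC}, we consider identical players. We prove that the symmetric FNE minimizes the Community Cost among FNE for isotropic initial states, and that, for definite $A$, best responses almost surely miss it whenever another FNE exists. In Section~\ref{sec:CT}, we treat the continuous-time counterpart with any number of players. There we also obtain convergence of the natural policy gradient flow from stabilizing, symmetric positive definite gains.

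\section*{Notation}
All matrices are real and $n\times n$. We write $\ip{X}{Z}=\tr(X^\top Z)$ and $\|X\|^2=\ip{X}{X}$. The symbols $\succ$ and $\succeq$ denote the Loewner order and are used only for symmetric matrices. A symmetric matrix $A$ is definite if $A\succ0$ or $A\prec0$. A matrix is Schur if its spectral radius is less than one. We set $G\circ X=\frac12(GX+XG)$. The opponent of player $i$ is $-i$.

\section{Problem Statement}
Two players control the system
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+u_{1,t}+u_{2,t},\qquad x_t,u_{i,t}\in\R^n,
\end{equation}
where $A$ is nonsingular. Player $i$ uses a policy $u_{i,t}=K_ix_t$ and minimizes
\begin{equation}\label{eq:cost}
J_i(x_0;K_i,K_{-i})=\sum_{t=0}^\infty\gamma^t r_i\left[x_t^\top S_ix_t+u_{i,t}^\top u_{i,t}\right],
\end{equation}
with $S_i\succ0$, $r_i>0$ and $\gamma\in(0,1]$. For $n=1$ this is the game of~\cite{cbz}.

Our convergence results assume $A=A^\top$. They also cover invertible input matrices $B_i$ and input weights $R_i\succ0$, provided that both matrices $B_iR_i^{-1}B_i^\top$ are multiples of one $S\succ0$ and $AS$ is symmetric. Indeed, the variables $S^{-1/2}x$ and $S^{-1/2}B_iu_i$ bring such a game to the form~\eqref{eq:sys}--\eqref{eq:cost} with a symmetric state matrix.

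\begin{definition}[FNE and stable FNE, as in~\cite{cbz}]
Let $A_{\rm cl}=A+K_1+K_2$. The pair $(K_1,K_2)$ is a FNE if $\sqrt\gamma A_{\rm cl}$ is Schur and each $K_i$ minimizes $J_i(x_0;\cdot,K_{-i})$ for all $x_0$. It is a stable FNE if $A_{\rm cl}$ is Schur as well.
\end{definition}

We represent a gain by the matrix $U_i$ with $K_i=-U_iA$, and call $U_i$ a gain too. We put
\[
F=\sqrt\gamma A,\qquad Q_i=\gamma S_i,\qquad \cA(X)=F^\top XF,\qquad q=\min_i\lambda_{\min}(Q_i).
\]
When $A$ is symmetric, the operator $\cA$ is self-adjoint. The next proposition restates standard regulator theory in these variables and does not need symmetry.

\begin{proposition}[Best responses]\label{prop:BR}
For each gain $U$ of player $-i$, there is exactly one solution $(P,W,G,R)$ with $P\succ0$ of
\begin{equation}\label{eq:BR}
U+W+G=I,\qquad W=PG,\qquad R=W^\top W+G^\top PG,\qquad P=Q_i+\cA(R).
\end{equation}
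The gain $\BR_i(U):=W$ is the unique best response of player $i$, its cost is $(r_i/\gamma)x_0^\top Px_0$, and $GF$ is Schur. The solution is analytic in $(U,F,Q_i)$, and its differentials with respect to $U$ are determined by
\begin{equation}\label{eq:diff}
dR=G^\top dP\,G-dU^\top W-W^\top dU,\qquad dP=\cA(dR),\qquad (I+P)\,dW=dP\,G-P\,dU.
\end{equation}
The FNE correspond one-to-one, through $U_i=P_iG$, to the solutions $P_1,P_2\succ0$ of
\begin{equation}\label{eq:FNE}
P_i=Q_i+\cA\big(G(P_i+P_i^2)G\big),\qquad G=(I+P_1+P_2)^{-1}.
\end{equation}
\end{proposition}
\begin{proof}
Player $i$ faces an undiscounted regulator problem with state matrix $M=(I-U)F$, input matrix $I$, and weights $Q_i$ and $I$. Eliminating $W,G,R$ from~\eqref{eq:BR} gives its Riccati equation $P=Q_i+M^\top P(I+P)^{-1}M$. This equation has a unique positive definite solution, which yields the unique optimal gain and a Schur closed loop $GF$~\cite{lancaster}. Its linearization in $P$ is the invertible map $X\mapsto X-(GF)^\top X(GF)$, so the solution is analytic. Differentiating~\eqref{eq:BR} and using $dW+dG=-dU$ and $PG=W$ gives~\eqref{eq:diff}. Imposing~\eqref{eq:BR} for both players gives~\eqref{eq:FNE}.
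\end{proof}

The (alternating) best-response dynamics are
\begin{equation}\label{eq:dyn}
U_1^{(k)}=\BR_1(U_2^{(k)}),\qquad U_2^{(k+1)}=\BR_2(U_1^{(k)}).
\end{equation}
They iterate the map $T(U)=\BR_2(\BR_1(U))$, which is defined on all of $\R^{n\times n}$. We identify the FNE with the fixed points of $T$. A FNE is called \emph{attractive} if it is asymptotically stable for $T$.

\section{Global Properties under Best-Response Dynamics}\label{sec:BR}
\subsection{General Setting}
In this subsection $A$ is symmetric and $S_1,S_2\succ0$ are arbitrary. With $P$ and $R$ given by~\eqref{eq:BR}, define the analytic function
\begin{equation}\label{eq:Phi}
\Phi_i(U)=\ip{R}{Q_{-i}}+\ip{P}{U^\top U}+\tfrac12\|U-U^\top\|^2\ \geq\ q\|U\|^2 .
\end{equation}
Up to a constant, the first two terms pair the value matrix of one player with the stage cost of the \emph{other}. For $n=1$, $\Phi_i$ is an affine function of $(S_1+K_1^2)(S_2+K_2^2)/(1-\gamma A_{\rm cl}^2)$, evaluated at the best response of player $i$. This product is an ordinal potential of the kind used for Cournot games in~\cite{monderer}. For $n>1$, the pairing is no longer symmetric in the two players, because $G$ is not symmetric away from equilibrium. The last term of~\eqref{eq:Phi} compensates for this.

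\begin{lemma}[Descent identity]\label{lem:descent}
Let $A$ be symmetric. Let $(P,W,G,R)$ describe the response~\eqref{eq:BR} of player $i$ to $U$, and let $(P_+,U_+,G_+,R_+)$ describe the response of player $-i$ to $W$. Put $\Omega=G-G^\top$ and $E=U+\Omega-U_+$. Then
\begin{equation}\label{eq:identity}
\Phi_i(U)-\Phi_{-i}(W)=\ip{P}{E^\top(I+P_+)E}+\tfrac12\|\Omega\|^2+\ip{\Omega}{P\Omega+P\Omega P}.
\end{equation}
In particular, $\Phi_i(U)-\Phi_{-i}(W)\geq\kappa\|U_+-U\|^2$, where $\kappa=q/(1+2q)$.
\end{lemma}
\begin{proof}
We compare the optimal reply $U_+$ with the gain $\widehat U=U+\Omega$, which transposes $G$ in the sense that $I-W-\widehat U=G^\top$. We have $\widehat U=U_++E$ and $G^\top=G_+-E$. Since $U_+=P_+G_+$, the terms linear in $E$ cancel, and
\begin{equation}\label{eq:square}
\widehat U^\top\widehat U+GP_+G^\top=R_++E^\top(I+P_+)E .
\end{equation}
Self-adjointness of $\cA$ gives $\ip{R}{P_+-Q_{-i}}=\ip{R_+}{P-Q_i}$, that is,
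\[
\ip{R_+}{Q_i}+\ip{R}{P_+}=\ip{R}{Q_{-i}}+\ip{R_+}{P}.
\]
Expand $\ip{R}{P_+}$ by~\eqref{eq:BR} and $\ip{R_+}{P}$ by~\eqref{eq:square}. The term $\tr(P_+G^\top PG)$ appears on both sides, and what remains is
\[
\ip{R_+}{Q_i}+\ip{P_+}{W^\top W}=\ip{R}{Q_{-i}}+\ip{P}{\widehat U^\top\widehat U}-\ip{P}{E^\top(I+P_+)E}.
\]
Hence $\Phi_i(U)-\Phi_{-i}(W)-\ip{P}{E^\top(I+P_+)E}$ equals
\begin{equation}\label{eq:rest}
\ip{P}{U^\top U-\widehat U^\top\widehat U}+\tfrac12\|U-U^\top\|^2-\tfrac12\|W-W^\top\|^2 .
\end{equation}
We evaluate~\eqref{eq:rest} in an orthonormal basis in which $P=\operatorname{diag}(p_1,\dots,p_n)$. Diagonal entries contribute nothing, since $\Omega$ has zero diagonal. For $a<b$, write $x=G_{ab}$ and $y=G_{ba}$. Then $U_{ab}=-(1+p_a)x$, $\widehat U_{ab}=-(p_ax+y)$ and $W_{ab}=p_ax$, with analogous formulas for the entries $(b,a)$. The contribution of this pair of indices is
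\begin{align*}
&p_b(1+p_a)^2x^2+p_a(1+p_b)^2y^2-p_b(p_ax+y)^2-p_a(p_by+x)^2\\
&\qquad+\big((1+p_a)x-(1+p_b)y\big)^2-(p_ax-p_by)^2
=(1+p_a+p_b+2p_ap_b)(x-y)^2 .
\end{align*}
Summing over $a<b$ proves~\eqref{eq:identity}. Its right-hand side is at least $q\|E\|^2+\frac12\|\Omega\|^2$. By the Cauchy--Schwarz inequality, this is at least $\kappa\|E-\Omega\|^2=\kappa\|U-U_+\|^2$.
\end{proof}

Write $\Phi=\Phi_1$. Applying the lemma to both players yields
\begin{equation}\label{eq:decrease}
\Phi(U)-\Phi(T(U))\geq\kappa\|T(U)-U\|^2 .
\end{equation}
Equilibria can form a continuum when $n>1$, so~\eqref{eq:decrease} alone does not give convergence to a point. We need a gradient bound and a known consequence of the {\L}ojasiewicz inequality; see~\cite{absil}.

\begin{lemma}\label{lem:grad}
Let $A$ be symmetric. On every compact set there is $c>0$ such that $\|\nabla\Phi(U)\|\leq c\|T(U)-U\|$. Moreover, the Jacobian $DT(U)$ is invertible for every $U$.
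\end{lemma}
\begin{proof}
See Appendix~\ref{app:grad}.
\end{proof}

\begin{lemma}\label{lem:loj}
Let $f$ be analytic, with compact sublevel sets, on an open subset of a Euclidean space, and let $\mathcal T$ be a continuous map of this set into itself. Suppose that on each sublevel set
\[
f(z)-f(\mathcal Tz)\geq c_1\|\mathcal Tz-z\|^2,\qquad \|\nabla f(z)\|\leq c_2\|\mathcal Tz-z\|
\]
for some $c_1,c_2>0$. Then every orbit of $\mathcal T$ converges to a fixed point.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:loj}.
\end{proof}

\begin{theorem}[Global convergence]\label{thm:main}
Consider the game~\eqref{eq:sys}--\eqref{eq:cost} with $A$ symmetric and nonsingular.
\begin{enumerate}
\item[(i)] From every initial gain, the dynamics~\eqref{eq:dyn} converge to a FNE. In particular, a FNE exists.
\item[(ii)] From the zero gain, $\sum_{k\geq0}\|U_2^{(k+1)}-U_2^{(k)}\|^2\leq(2+1/q)\tr Q_2$, a bound independent of $A$.
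\item[(iii)] A FNE is attractive if and only if it is a strict local minimizer of $\Phi$. For Lebesgue-almost every initial gain, $DT$ has spectral radius at most one at the limit.
\item[(iv)] The FNE is unique if and only if every FNE is attractive.
\item[(v)] If $\lambda_{\min}(S_i)>(1-\gamma)^2/(4\gamma^2)$ for some $i$, then every FNE is a stable FNE.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By~\eqref{eq:Phi}, \eqref{eq:decrease} and Lemma~\ref{lem:grad}, Lemma~\ref{lem:loj} applies to $\Phi$ and $T$.

(ii) For $U=0$ we have $R=P(I+P)^{-1}\prec I$, so $\Phi(0)\leq\tr Q_2$. Now sum~\eqref{eq:decrease} along the orbit.

(iii) Suppose that $U^\star$ is attractive. Every nearby $U\neq U^\star$ converges to $U^\star$ and is therefore not fixed, so $\Phi(U)>\Phi(U^\star)$. Conversely, let the FNE $U^\star$ be a strict local minimizer. By the {\L}ojasiewicz inequality~\eqref{eq:loj}, all nearby critical points of $\Phi$ have the value $\Phi(U^\star)$, so $U^\star$ is an isolated critical point. By Lemma~\ref{lem:grad}, it is an isolated fixed point. Thus $\Phi$ is a strict Lyapunov function near $U^\star$, and $U^\star$ is attractive.

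For the second claim we use~\cite[Thm.~2]{lee}: if a $C^1$ map has an everywhere invertible Jacobian, then the points that converge to fixed points at which the Jacobian has spectral radius greater than one form a null set. Lemma~\ref{lem:grad} verifies the hypothesis.

(iv) The function $\Phi$ attains its minimum, and every minimizer is a FNE by~\eqref{eq:decrease}. A unique FNE is therefore a strict minimizer, and it is attractive by (iii). Conversely, if all FNE are attractive, their basins are disjoint nonempty open sets. They cover the connected space $\R^{n\times n}$ by (i), so there is only one.

(v) At a FNE we have $A_{\rm cl}=GA$ with $G\succ0$, so its eigenvalues are real. Let $GAv=\lambda v$ with $v\neq0$, and let $\sigma=\lambda_{\min}(S_i)$. Then~\eqref{eq:FNE} gives
\[
(1-\gamma\lambda^2)\,v^\top P_iv=\gamma\,v^\top S_iv+\gamma\lambda^2\,v^\top P_i^2v\geq2\gamma|\lambda|\sqrt\sigma\;v^\top P_iv .
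\]
If $|\lambda|\geq1$, it follows that $1-\gamma\geq2\gamma\sqrt\sigma$, contrary to the assumption.
\end{proof}

Item (v) is the matrix form of the stability condition in~\cite{cbz,cbzN}. Nonsingularity of $A$ served only to write an arbitrary gain as $-UA$. For singular symmetric $A$, the proof of (i) applies to all initial gains of that form, so a FNE exists for every symmetric $A$.

The simultaneous scheme $(U_1,U_2)\mapsto(\BR_1(U_2),\BR_2(U_1))$ of~\cite{cbz} consists of two interleaved alternating runs. By Theorem~\ref{thm:main}, it converges to an orbit of period at most two, and to the FNE if that is unique. Period two does occur when there are distinct FNE $(U_1,U_2)$ and $(U_1',U_2')$, as one sees by starting from $(U_1,U_2')$.

\subsection{Nonsymmetric State Matrices}
The next result shows that symmetry of $A$ cannot be replaced by normality or by approximate symmetry. It starts from the two hyperbolic FNE found in~\cite{cbz}, in each of which one player supplies most of the control effort. In the plane, the players can take that role in two orthogonal directions, which gives a circle of FNE. A small rotation in the plant makes the best responses travel around this circle forever.

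\begin{theorem}[Perpetual rotation]\label{thm:rot}
Let $n=2$, $\gamma\in(0,1]$, $\sigma>0$ and $a>\sqrt\sigma+\sqrt{\sigma+1/\gamma}$. Every neighborhood of $(aI,\sigma)$ contains a pair $(A,\sigma')$, with $A$ a multiple of a rotation, that has the following property. In the game with $S_1=S_2=\sigma'I$, the map $T$ has an invariant circle that contains no FNE and attracts a neighborhood of itself. Hence~\eqref{eq:dyn} fails to converge from a nonempty open set of initial gains.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rot}.
\end{proof}

\section{Multiplicity and Community Cost}\label{sec:CC}
\subsection{Symmetric Setting}
We return to symmetric $A$ and let the players be identical: $Q_1=Q_2=Q$ and $r_1=r_2=r$. Following~\cite{cbz}, we call this the symmetric setting, and we call a FNE symmetric if $K_1=K_2$. For any FNE, put $Y=I+P_1+P_2=G^{-1}$ and $X=\frac12(P_1-P_2)$. Adding and subtracting the equations~\eqref{eq:FNE} gives
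\begin{equation}\label{eq:sumdiff}
Y=I+2Q+\tfrac12\cA(I-G^2)+2\cA(GX^2G),\qquad X=\cA(G\circ X).
\end{equation}
The symmetric FNE are those with $X=0$. They correspond to the solutions of
\begin{equation}\label{eq:sym}
Y=I+2Q+\tfrac12\cA(I-Y^{-2}),\qquad Y\succ I .
\end{equation}
By~\eqref{eq:sumdiff}, the matrix $Y$ of any FNE solves~\eqref{eq:sym} with the larger weight $Q+\cA(GX^2G)$. We can therefore compare equilibria by comparing solutions of~\eqref{eq:sym}.

\begin{lemma}\label{lem:sym}
Let $A$ be symmetric. For every $Q\succ0$, equation~\eqref{eq:sym} has exactly one solution $Y(Q)$. If $Y\neq\widetilde Y$ are the solutions for two weights, $D=\widetilde Y-Y$ and $E=Y^{-2}-\widetilde Y^{-2}$, then
\begin{equation}\label{eq:compare}
\ip{D}{E}>0,\qquad \ip{E}{\cA E}<2\ip{D}{E}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sym}.
\end{proof}

Thus there is exactly one symmetric FNE. Let $G=Y(Q)^{-1}$, and let $\mu$ be the largest eigenvalue of the operator $X\mapsto\cA(G\circ X)$ on symmetric matrices. Its eigenvalues are real, because it is the product of a self-adjoint operator and a positive definite one. If $A$ is definite, then $\cA$ is positive definite and
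\begin{equation}\label{eq:mu}
\mu=\max_{X=X^\top\neq0}\ \frac{\tr(GX^2)}{\ip{X}{\cA^{-1}X}} .
\end{equation}

\begin{theorem}[Attractiveness and uniqueness]\label{thm:dich}
Consider the symmetric setting with $A$ symmetric and definite.
\begin{enumerate}
\item[(i)] If $\mu\leq1$, the symmetric FNE is the only FNE. It is attractive, and~\eqref{eq:dyn} converges to it from every initial gain.
\item[(ii)] If $\mu>1$, there are at least three FNE, and the initial gains from which~\eqref{eq:dyn} converges to the symmetric FNE form a null set.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By Theorem~\ref{thm:main}, it suffices to show that the existence of a FNE $(\widetilde Y,X)$ with $X\neq0$ forces $\mu>1$. Put $\widetilde G=\widetilde Y^{-1}$ and $\Theta=\widetilde GX^2\widetilde G\succeq0$, and take $D,E$ as in Lemma~\ref{lem:sym} with $Y=Y(Q)$. Subtracting~\eqref{eq:sym} from~\eqref{eq:sumdiff} gives $\cA^{-1}D=\frac12E+2\Theta$. Since $\Theta\neq0$, we have $Y\neq\widetilde Y$. The Cauchy--Schwarz inequality and~\eqref{eq:compare} give
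\[
\ip{D}{E}^2\leq\ip{D}{\cA^{-1}D}\ip{E}{\cA E}<2\ip{D}{\cA^{-1}D}\ip{D}{E}.
\]
Therefore $2\ip{D}{\Theta}=\ip{D}{\cA^{-1}D}-\frac12\ip{D}{E}>0$. Moreover, $\widetilde Y(G-\widetilde G)\widetilde Y=D+DGD\succeq D$ and $X^2=\widetilde Y\Theta\widetilde Y$, so
\[
\tr(GX^2)-\tr(\widetilde GX^2)\geq\ip{D}{\Theta}>0 .
\]
The second equation in~\eqref{eq:sumdiff} gives $\tr(\widetilde GX^2)=\ip{X}{\cA^{-1}X}$. Hence $\mu>1$ by~\eqref{eq:mu}.

(ii) At the symmetric FNE we have $U=W=PG$ and $G=(I+2P)^{-1}$. Choose an orthonormal basis in which $P$ and $G$ are diagonal, with entries $p_a$ and $g_a$. For $\tau\geq1$, define a positive definite operator on symmetric matrices by
\[
(\cL_\tau X)_{ab}=g_ag_b\Big(1+\frac{p_a}{\tau+(\tau-1)p_a}+\frac{p_b}{\tau+(\tau-1)p_b}\Big)X_{ab}.
\]
The spectrum of $\cA\cL_\tau$ is real. Since $\cL_1X=G\circ X$, its largest eigenvalue at $\tau=1$ is $\mu>1$. As $\tau\to\infty$, the operator tends to $X\mapsto(GF)^\top X(GF)$, whose spectral radius is less than one. By continuity, there are $\tau>1$ and $X\neq0$ with $X=\cA\cL_\tau X$. Direct substitution shows that
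\[
dP=X,\qquad dR=\cL_\tau X,\qquad dU=-\big(\tau I+(\tau-1)P\big)^{-1}XG,\qquad dW=-\tau\,dU
\]
solve~\eqref{eq:diff}. As $\BR_1=\BR_2$, the Jacobian $DT$ has the eigenvalue $\tau^2>1$. By Theorem~\ref{thm:main}, almost every initial gain converges to a different FNE. That FNE is not symmetric, and exchanging the players gives a third one.
\end{proof}

For $n=1$, $A=a$ and $S_i=\sigma$, the inequality $\mu>1$ reads $|a|>\sqrt\sigma+\sqrt{\sigma+1/\gamma}$, which is the multiplicity threshold of~\cite{cbz}. For definite $A$ in any dimension, one eigenvalue at the symmetric FNE thus decides global uniqueness.

\subsection{Community Cost}
Let $x_0$ be random and isotropic, meaning $\mathbb E[x_0x_0^\top]=I$. In the symmetric setting, the Community Cost of a FNE is
\[
CC=\mathbb E[J_1+J_2]=(r/\gamma)\,(\tr Y-n).
\]
The map $Y\mapsto-Y^{-2}$ does not preserve the Loewner order, so the usual comparison theorems for Riccati equations do not apply to~\eqref{eq:sym}. The trace of the solution is nevertheless monotone in the weight.

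\begin{lemma}\label{lem:trace}
Let $A$ be symmetric. If $\widetilde Q\succeq Q\succ0$ and $\widetilde Q\neq Q$, then $\tr Y(\widetilde Q)>\tr Y(Q)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:trace}.
\end{proof}

\begin{theorem}[Selection of inefficient equilibria]\label{thm:cc}
In the symmetric setting with $A$ symmetric and nonsingular, the symmetric FNE is the unique minimizer of $CC$ among all FNE. If $A$ is also definite and the FNE is not unique, then from almost every initial gain the dynamics~\eqref{eq:dyn} converge to a FNE with strictly larger $CC$.
\end{theorem}
\begin{proof}
By~\eqref{eq:sumdiff}, a FNE with $X\neq0$ has $Y=Y(Q+\cA(GX^2G))$, where $\cA(GX^2G)$ is positive semidefinite and nonzero. Lemma~\ref{lem:trace} gives the first claim. The second follows from Theorems~\ref{thm:main} and~\ref{thm:dich}.
\end{proof}

The mismatch between efficiency and attractiveness that was observed numerically in~\cite{cbz} is therefore present in every game of this class with definite $A$ and more than one FNE.

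\section{Continuous-Time Games with $N$ Players}\label{sec:CT}
Consider now
\begin{equation}\label{eq:ct}
\dot x=Ax+\sum_{j=1}^Nu_j,\qquad J_i=\int_0^\infty e^{-2\delta t}r_i\left[x^\top Q_ix+u_i^\top u_i\right]dt,\qquad u_i=-L_ix,
\end{equation}
with $A$ symmetric, possibly singular, $Q_i\succ0$ and $\delta\geq0$. In this section we put
\[
F=A-\delta I,\qquad M_i=F-\sum_{j\neq i}L_j,\qquad \Lambda=\sum_jL_j-F=L_i-M_i .
\]
A profile $L=(L_1,\dots,L_N)$ is called stabilizing if $-\Lambda$ is Hurwitz. The best response of player $i$ is $\beta_i(M_i)$, where $\beta_i(M)$ is the unique solution $Z\succ0$ of $M^\top Z+ZM-Z^2+Q_i=0$. It produces a stabilizing profile and is analytic in $M$~\cite{lancaster}. A FNE is a profile of mutual best responses.

Besides cyclic best responses, we consider the natural policy gradient flow (see~\cite{thommes}), in which all players move at once with rates $\eta_i>0$:
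\begin{equation}\label{eq:npg}
\dot L_i=\eta_i(Z_i-L_i),\qquad \Lambda^\top Z_i+Z_i\Lambda=Q_i+L_i^\top L_i .
\end{equation}
For symmetric gains $L_j\succ0$, let $H_j$ solve $L_jH_j+H_jL_j=Q_j$, and define
\begin{equation}\label{eq:Psi}
\Psi(L)=\tfrac13\tr\Lambda^3+\sum_{j=1}^N\Big(\tfrac12\ip{Q_j}{H_j-L_j}-\tfrac1{12}\tr L_j^3\Big).
\end{equation}

\begin{theorem}[Global convergence for $N$ players]\label{thm:ct}
Consider the game~\eqref{eq:ct} with $A$ symmetric and any $N$ and $n$.
\begin{enumerate}
\item[(i)] On profiles of symmetric positive definite gains, $\Psi$ has compact sublevel sets, and its unique minimizer with respect to $L_i$ is the best response of player $i$.
\item[(ii)] Best responses taken in a fixed cyclic order converge to a FNE from every initial profile.
\item[(iii)] For all rates $\eta_i>0$ and every stabilizing initial profile of symmetric positive definite gains, the flow~\eqref{eq:npg} exists for all positive times and converges to a FNE.
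\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ct}.
\end{proof}

Item (i) says that $\Psi$ is a best-response potential in the sense of~\cite{voorneveld}. It is a function of the aggregate gain plus one term for each player, like the potentials known for aggregative games with scalar strategies~\cite{dubey}. With scalar strategies, such terms can be obtained by integrating an inverse reaction function. With matrix strategies, an integrability condition is needed, and~\eqref{eq:Psi} shows that the Riccati equation satisfies it.

\section{Conclusions}
For fully actuated LQ games with a symmetric state matrix and isotropic input costs, we constructed explicit functions that decrease along best responses. They give existence of FNE and global convergence, for two players in discrete time and for any number of players in continuous time. For two identical players in discrete time with a definite state matrix, either the FNE is unique, or best responses almost surely miss the FNE of lowest Community Cost. We have not settled convergence for three or more players in discrete time, or Theorem~\ref{thm:dich}(i) for indefinite $A$. Theorem~\ref{thm:rot} shows that any extension to nonsymmetric plants needs further assumptions or a different update rule.

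\appendix
\section{Proofs}
\subsection{Proof of Lemma~\ref{lem:grad}}\label{app:grad}
We use the notation of Lemma~\ref{lem:descent} with $i=1$. The matrix $FG$ has the same spectrum as $GF$ and is therefore Schur. Hence
\begin{equation}\label{eq:adj}
Z-\cA(GZG^\top)=Q_2+\cA(U^\top U)
\end{equation}
has a unique solution $Z$, which is symmetric. By~\eqref{eq:diff} and self-adjointness of $\cA$,
\[
\ip{dR}{Q_2}+\ip{dP}{U^\top U}=\ip{dR}{Z-\cA(GZG^\top)}=\ip{dR-G^\top dP\,G}{Z}=-2\ip{WZ}{dU}.
\]
Differentiating~\eqref{eq:Phi} thus gives
\begin{equation}\label{eq:gradient}
\tfrac12\nabla\Phi(U)=UP-PGZ+U-U^\top .
\end{equation}
Let $\Delta=U_+-U=T(U)-U$ and $H=(I+P+P_+)^{-1}$. We write $\approx$ for equality up to $O(\|\Delta\|)$, uniformly on the given compact set. On that set, all matrices above are bounded, and so is the inverse of the operator in~\eqref{eq:adj}.

Since $G=G_++\Delta$, we have $I=G_++W+U_+=H^{-1}G_++P\Delta$. Hence $G\approx G_+\approx H$ and $U\approx U_+\approx P_+H$. As $H$ is symmetric,
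\[
P_+=Q_2+\cA(U_+^\top U_++G_+^\top P_+G_+)\approx Q_2+\cA(U^\top U+GP_+G^\top).
\]
Comparison with~\eqref{eq:adj} gives $Z\approx P_+$. Substituting in~\eqref{eq:gradient}, we obtain
\[
\tfrac12\nabla\Phi(U)\approx P_+H(I+P)-(I+P)HP_+=0,
\]
because both products equal $P_+-P_+HP_+$. This proves the gradient bound.

For invertibility, suppose that $dW=0$ in~\eqref{eq:diff}. Then $P\,dU=dP\,G$, so $W^\top dU=G^\top dP\,G$ and $dR=-G^\top dP\,G$. It follows that $dP=-(GF)^\top dP\,(GF)$. Since $GF$ is Schur, $dP=0$, and then $dU=0$. Thus each $\BR_i$ has an invertible Jacobian, and so does $T$. \qed

\subsection{Proof of Lemma~\ref{lem:loj}}\label{app:loj}
Let $z^\star$ be a limit point of an orbit $(z_k)$. Then $e_k=f(z_k)-f(z^\star)$ decreases to zero. If some $e_k$ vanishes, the orbit is constant from then on. Otherwise, we use the {\L}ojasiewicz inequality: for an analytic $f$ and any point $z^\star$, there are $\theta\in(0,1)$, $c_0>0$ and a ball around $z^\star$ on which
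\begin{equation}\label{eq:loj}
|f(z)-f(z^\star)|^\theta\leq c_0\|\nabla f(z)\| .
\end{equation}
Whenever $z_k$ lies in this ball, concavity of $e\mapsto e^{1-\theta}$ gives
\[
e_k^{1-\theta}-e_{k+1}^{1-\theta}\geq(1-\theta)e_k^{-\theta}(e_k-e_{k+1})\geq\frac{(1-\theta)c_1}{c_0c_2}\|z_{k+1}-z_k\| .
\]
Start from an index for which $\|z_k-z^\star\|$ and $e_k$ are small enough. Summing the inequality shows that the orbit never leaves the ball and has finite length. It therefore converges, and its limit is fixed by continuity. \qed

\subsection{Proof of Theorem~\ref{thm:rot}}\label{app:rot}
Put $y=\gamma a^2$ and $q=\gamma\sigma$. The assumption on $a$ means $y-1>2\sqrt{qy}$. Hence there are distinct $p_1,p_2>0$ with $p_1+p_2=y-1$ and $p_1p_2=qy$. They satisfy $p_j=q+(p_j+p_j^2)/y$. Let $P=\operatorname{diag}(p_1,p_2)$ and $\pi_j=p_j/(1+p_j)$.

\emph{Construction.} Let $O$ be the rotation by an angle $\varphi$. The equation
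\[
W=(I+P)^{-1}P\,(I-O^\top WO)
\]
has a unique solution, continuous in $\varphi$, because its right-hand side is a contraction in $W$. Put $U=O^\top WO$, $G=I-U-W$ and $R=W^\top W+G^\top PG$. Then $W=PG$. At $\varphi=\pi/2$ we have
\[
W=P/y,\qquad U=\operatorname{diag}(p_2,p_1)/y,\qquad G=I/y,\qquad P=qI+yR .
\]
In particular, the traceless parts of $P$ and $R$ are nonzero. If $F$ is $f$ times the rotation by $\vartheta$, then $\cA$ acts on the plane of traceless symmetric matrices by scaling by $f^2$ and rotating through $-2\vartheta$. For $\varphi$ near $\pi/2$, we can therefore choose $(f,\vartheta)$ near $(\sqrt y,0)$, continuously in $\varphi$, so that $P-\cA(R)=q'I$ with $q'$ near $q$.

Take $A=F/\sqrt\gamma$ and $\sigma'=q'/\gamma$. In this game~\eqref{eq:BR} holds, so $\BR_i(U)=OUO^\top$. Best responses commute with conjugation by rotations, since the data are invariant under it. The set $\cC$ of conjugates of $U$ by rotations is thus invariant, and $T$ acts on it as conjugation by $O^2$. For $\varphi$ near $\pi/2$, the traceless symmetric part of $U$ is nonzero. Hence $\cC$ is a circle, which $T$ rotates through $4\varphi$. If also $\varphi\neq\pi/2$, then $\cC$ contains no fixed point.

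\emph{Attraction.} The map $\widetilde T(\cdot)=O^{-2}T(\cdot)O^2$ fixes $\cC$ pointwise. At $\varphi=\pi/2$ it equals $T$, and we compute its Jacobian at $U$. With $s=p_1+p_2$, equations~\eqref{eq:diff} reduce to
\[
dW=-(I+P)^{-1}\Big(P\,dU+\frac{P\,dU+dU^\top P}{s}\Big).
\]
The second response obeys the same formula with $p_1$ and $p_2$ exchanged. Both diagonal entries are therefore multiplied in one round by
\[
\nu=\pi_1\pi_2(1+2/s)^2<1,
\]
where the inequality follows from strict concavity of $p\mapsto\log(p/(1+p))$. The off-diagonal matrices form an invariant plane, on which each response has determinant $\pi_1\pi_2(1+2/s)$. This plane contains the tangent to $\cC$, which has eigenvalue one for $DT$. The spectrum of $DT(U)$ is thus $\{1,\nu,\nu,\nu\pi_1\pi_2\}$.

By continuity, for $\varphi$ near $\pi/2$, the map induced by $D\widetilde T(U)$ on the normal space of $\cC$ has spectral radius less than one. Choose $m$ such that its $m$-th power has operator norm below $1/4$. By rotational invariance, the same $m$ works at every point of $\cC$. Taylor's formula then shows that $\widetilde T^m$ at least halves the distance to $\cC$ on a neighborhood of $\cC$. Since $T^k(\cdot)=O^{2k}\widetilde T^k(\cdot)O^{-2k}$, all orbits of $T$ from this neighborhood approach $\cC$. None converges, because its limit would be a fixed point on $\cC$. \qed

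\subsection{Proof of Lemma~\ref{lem:sym}}\label{app:sym}
The right-hand side of~\eqref{eq:sym} maps the compact convex set $\{Y:I+2Q\preceq Y\preceq I+2Q+\frac12F^2\}$ continuously into itself. Brouwer's theorem gives a solution.

Let $Y\neq\widetilde Y$ solve~\eqref{eq:sym} for two weights, possibly equal, and let $G,\widetilde G$ be their inverses. By Proposition~\ref{prop:BR}, $GF$ is Schur. It is similar to the symmetric matrix $Y^{-1/2}FY^{-1/2}$, so $Y\pm F\succ0$. Likewise $\widetilde Y\pm F\succ0$. The identity
\[
YZ\widetilde Y-FZF=\tfrac12\big[(Y+F)Z(\widetilde Y-F)+(Y-F)Z(\widetilde Y+F)\big]
\]
then shows that
\begin{equation}\label{eq:dom}
\ip{Z}{\cA Z}<\ip{Z}{YZ\widetilde Y}\qquad\text{for all }Z\neq0 .
\end{equation}
This argument also applies when $\widetilde Y=Y$.

Put $H=G-\widetilde G\neq0$, so that $D=YH\widetilde Y$ and $E=GH+H\widetilde G$. Take orthonormal eigenbases $(v_a)$ of $G$ and $(\widetilde v_b)$ of $\widetilde G$, with eigenvalues $g_a,\widetilde g_b\in(0,1)$. With $h_{ab}=v_a^\top H\widetilde v_b$,
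\[
\ip{D}{E}=\sum_{a,b}\frac{g_a+\widetilde g_b}{g_a\widetilde g_b}h_{ab}^2>0,\qquad
\ip{E}{YE\widetilde Y}=\sum_{a,b}\frac{(g_a+\widetilde g_b)^2}{g_a\widetilde g_b}h_{ab}^2<2\ip{D}{E}.
\]
Together with~\eqref{eq:dom}, this proves~\eqref{eq:compare}. If the two weights were equal, then~\eqref{eq:sym} would give $D=\frac12\cA E$, contradicting~\eqref{eq:compare}. The solution is therefore unique. \qed

\subsection{Proof of Lemma~\ref{lem:trace}}\label{app:trace}
It suffices to show that $Q\mapsto\tr Y(Q)$ is smooth with a positive definite gradient, and then to integrate along the segment from $Q$ to $\widetilde Q$.

Let $Y=Y(Q)=I+2P$ and $G=Y^{-1}$. The linearization of~\eqref{eq:sym} is $dY-\cA\cK(dY)=2\,dQ$, where $\cK(X)=G\circ(GXG)$. The self-adjoint operator $\cK$ has eigenvalues $g_ag_b(g_a+g_b)/2\in(0,g_ag_b)$. Hence $\ip{X}{\cK^{-1}X}\geq\ip{X}{YXY}$, and $\cK^{-1}-\cA$ is positive definite by~\eqref{eq:dom}. So $\mathrm{Id}-\cA\cK$ is invertible. By the implicit function theorem and uniqueness, $Y(Q)$ is smooth. The gradient of its trace is $2Z$, where $Z$ is the unique symmetric solution of $Z=I+\cK\cA Z$. With $C=GF$ and $N_\pm=\frac12(I\pm G)$, this equation reads
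\begin{equation}\label{eq:Z}
Z=I+N_+CZC^\top N_+-N_-CZC^\top N_- .
\end{equation}
We locate $Z$ by means of an invariant order interval.

Let $\Xi=\frac14(I-G^2)\succ0$. Equation~\eqref{eq:sym} gives $F\Xi F\preceq P$. This says that $\Xi^{1/2}FP^{-1/2}$ has spectral norm at most one, so $FP^{-1}F\preceq\Xi^{-1}$ as well. For $\overline Z=\frac12P^{-1}+4\Xi$, we obtain
\[
C\overline ZC^\top\preceq G\big(\tfrac12\Xi^{-1}+4P\big)G=h(G),\qquad \overline Z=z(G),
\]
where
\[
h(g)=\frac{2g^2}{1-g^2}+2g(1-g),\qquad z(g)=\frac{g}{1-g}+1-g^2 .
\]
For $0<g<1$,
\[
z(g)-1-\frac{(1+g)^2}{4}h(g)=\frac{g(1-g)^2+g^4}{2}>0,\qquad
\frac{(1-g)^2}{4}h(g)=\frac{g^2(1-g)}{2(1+g)}+\frac{g(1-g)^3}{2}<1 .
\]
Consequently, if $0\preceq Z\preceq\overline Z$, the right-hand side of~\eqref{eq:Z} lies between $I-N_-h(G)N_-\succ0$ and $I+N_+h(G)N_+\preceq\overline Z$. By Brouwer's theorem, \eqref{eq:Z} has a solution in this interval, and the lower bound makes it positive definite. Since the solution is unique, the gradient is positive definite. \qed

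\subsection{Proof of Theorem~\ref{thm:ct}}\label{app:ct}
(i) Let $\overline L=\sum_jL_j$ and $q=\min_j\lambda_{\min}(Q_j)$. For $X,Z\succeq0$, expansion gives $\tr(X+Z)^3\geq\tr X^3+\tr Z^3$. Hence $\sum_j\tr L_j^3\leq\tr\overline L^3$. In an orthonormal eigenbasis of $L_j$, with eigenvalues $\ell_a$,
\[
\ip{Q_j}{H_j}=\sum_{a,b}\frac{(Q_j)_{ab}^2}{\ell_a+\ell_b}\geq\frac{q^2}{2\lambda_{\min}(L_j)} .
\]
For a constant $c$ that depends only on the data, it follows that
\[
\Psi(L)\geq\tfrac14\tr\overline L^3-c\,(1+\|\overline L\|^2)+\sum_j\frac{q^2}{4\lambda_{\min}(L_j)} .
\]
The sublevel sets are therefore compact subsets of the open cone of positive definite profiles.

Put $D_i=M_i-\frac12L_i+H_i$. This symmetric matrix satisfies
\begin{equation}\label{eq:res}
L_iD_i+D_iL_i=M_iL_i+L_iM_i-L_i^2+Q_i .
\end{equation}
Thus $L_i=\beta_i(M_i-D_i)$, and $D_i=0$ exactly when $L_i$ is the best response. Using $\tr(L_iH_i^2)=\frac12\ip{Q_i}{H_i}$ and $\tr(L_i^2H_i)=\frac12\ip{Q_i}{L_i}$, we expand
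\begin{align*}
\tr(L_iD_i^2)&=\tr\big(L_iM_i^2-L_i^2M_i+Q_iM_i+\tfrac14L_i^3\big)+\tfrac12\ip{Q_i}{H_i-L_i}\\
&=\tfrac13\tr\Lambda^3+\tfrac12\ip{Q_i}{H_i-L_i}-\tfrac1{12}\tr L_i^3+\tr\big(\tfrac13M_i^3+Q_iM_i\big).
\end{align*}
Hence $\Psi-\tr(L_iD_i^2)$ does not depend on $L_i$, which proves (i).

(ii) After one round, all gains are symmetric positive definite. From then on they stay in a compact sublevel set of the analytic function $\Psi$. An update of player $i$ lowers $\Psi$ by $\tr(L_iD_i^2)$. It changes $L_i$ by $\beta_i(M_i)-\beta_i(M_i-D_i)$, which is $O(\|D_i\|)$ on that set. The decrease over a round is therefore at least a constant times the squared displacement of the profile.

By (i), $\nabla_{L_i}\Psi$ vanishes just after the update of player $i$. Since $\nabla\Psi$ is Lipschitz on the sublevel set, its norm at the start of a round is at most a constant times the displacement in that round. Lemma~\ref{lem:loj} now gives convergence to a fixed point of the round map. Each player moves once per round, so this point is a FNE.

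(iii) The flow preserves symmetry of the gains. Consider the maximal time interval on which the solution exists with all $L_i\succ0$ and $\Lambda\succ0$. On this interval $Z_i\succ0$. Differentiating $L_iH_i+H_iL_i=Q_i$ gives $\ip{Q_i}{dH_i}=-2\ip{H_i^2}{dL_i}$. Since $\frac12L_i+H_i=\Lambda+D_i$, we get
\[
\nabla_{L_i}\Psi=\Lambda^2-\big(\tfrac12L_i+H_i\big)^2=-(\Lambda D_i+D_i\Lambda+D_i^2).
\]
Equations~\eqref{eq:npg} and~\eqref{eq:res} give
\begin{equation}\label{eq:vel}
\Lambda(Z_i-L_i)+(Z_i-L_i)\Lambda=L_iD_i+D_iL_i .
\end{equation}
Therefore $\ip{\nabla_{L_i}\Psi}{Z_i-L_i}=-2\tr(L_iD_i^2)-\ip{D_i^2}{Z_i-L_i}$, and
\begin{equation}\label{eq:flow}
\dot\Psi=-\sum_i\eta_i\tr\big((L_i+Z_i)D_i^2\big)\leq0 .
\end{equation}
The profile thus stays in a compact sublevel set, on which $L_i\preceq bI$ for some $b$.

Choose $\varepsilon>0$ smaller than $q/(2b)$ and than the initial value of $\lambda_{\min}(\Lambda)$. Suppose that $\lambda_{\min}(\Lambda)$ reaches $\varepsilon$ for the first time, with unit eigenvector $v$. Then $v^\top\dot\Lambda v\leq0$. However, \eqref{eq:npg} gives $v^\top Z_iv\geq q/(2\varepsilon)>b$ for all $i$, so $v^\top\dot\Lambda v>0$. This contradiction shows that $\Lambda\succ\varepsilon I$ throughout. The trajectory stays in a compact subset of the domain and exists for all positive times.

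On this compact set, $\|\nabla\Psi\|$ and, by~\eqref{eq:vel}, $\|\dot L\|$ are $O(\max_i\|D_i\|)$. Hence~\eqref{eq:flow} gives $-\dot\Psi\geq c'\|\nabla\Psi\|\,\|\dot L\|$ for some $c'>0$. Let $L^\star$ be a limit point. If $\Psi$ reaches $\Psi(L^\star)$ in finite time, then all $D_i$ vanish and the trajectory is at rest. Otherwise, \eqref{eq:loj} gives
\[
-\frac{d}{dt}\big(\Psi-\Psi(L^\star)\big)^{1-\theta}\geq\frac{(1-\theta)c'}{c_0}\|\dot L\|
\]
on a ball around $L^\star$. As in Appendix~\ref{app:loj}, the trajectory eventually stays in the ball and has finite length, so it converges to $L^\star$. The vector field vanishes at the limit. By~\eqref{eq:vel}, all $D_i$ vanish there, and $L^\star$ is a FNE. \qed

\end{document}
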